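\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ts}{\tau^{*}}
\newcommand{\Ra}{\widetilde R}
\newcommand{\Da}{\widetilde D}

\title{Bergsma--Dassios sign covariance against Kendall's tau:\\
sharp constants with and without ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
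We determine the best constant in the inequality $\ts\geq c\,\tau^2$ between
the Bergsma--Dassios sign covariance and Kendall's tau.  It is
\[
 \tfrac14\ \text{ for arbitrary laws on }\R^2,\qquad
 \tfrac38\ \text{ with one atomless margin},\qquad
 \tfrac12\ \text{ with two}.
\]
The first value answers a question left open by Bergsma and Dassios.  For two
atomless margins we also find the order of the next term: the infimum of
$\ts$ at $\tau=t\ne0$ exceeds $t^2/2$ by an amount of exact order
$t^2/\log(e/|t|)$.  The examples are lattices with a growing Dedekind sum.
The bound under ties is a case of a Jensen inequality for a signed sum of
values $\Phi(d)$, where $d$ runs over determinants of $2\times2$ collapses of
a contingency table.  For nonzero $\Phi$ of class $C^2$ with
$\Phi(0)=\Phi'(0)=0$, this sum is nonnegative on all tables, of any total
mass, on which it is defined if and only if $\Phi''>0$ and $1/\Phi''$ is
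concave.  The square gives a short proof that $\ts$ characterises
independence.  Every higher even power gives a rank covariance that
characterises independence for atomless margins but fails to do so under
ties.  Finally, we place the supremum of the tie-symmetrised
Blum--Kiefer--Rosenblatt functional between $1.0058/90$ and $1.0063/90$.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H20; secondary
62H05, 26D15, 11K38.

\section{Introduction and main results}

A coefficient designed to detect every kind of dependence should not be small
when a classical coefficient of monotone association is large.  How small it
can be depends on the scales of measurement.  Two ordinal variables, an
ordinal variable paired with a continuous one, and two continuous variables
lead to three different extremal problems.  We find the best quadratic bound
in each of them for the sign covariance and Kendall's tau.

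Let $(X_i,Y_i)$, $i\geq1$, be independent copies of a real pair $(X,Y)$.  With
$\sgn(0)=0$ and
$a(z)=\sgn(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|)$, Kendall's tau and the
sign covariance of \citet{BD14} are
\[
 \tau=\E\{\sgn(X_1-X_2)\sgn(Y_1-Y_2)\},\qquad
 \ts=\E\{a(X_1,\ldots,X_4)a(Y_1,\ldots,Y_4)\}.
\]
Write $\mu$ for the law of $(X,Y)$ and $\lambda$ for the product of its
margins.  For $\epsilon,\eta\in\{<,\leq\}$, put
\[
 \Delta_{\epsilon,\eta}(x,y)
 =\operatorname{Cov}\{\1(X\mathrel{\epsilon}x),\1(Y\mathrel{\eta}y)\},\qquad
 D_{\epsilon,\eta}=\int\Delta_{\epsilon,\eta}^2\,d\mu,\qquad
 R_{\epsilon,\eta}=\int\Delta_{\epsilon,\eta}^2\,d\lambda.
\]
We omit the subscripts when both are $\leq$.  Then $D$ and $R$ are the
functionals of \citet{Hoeffding} and \citet{BKR}.  If both margins are
atomless,
\begin{equation}\label{eq:atomless}
 \tau=4\int\Delta\,d\mu+4\int\Delta\,d\lambda,\qquad \ts=12D+24R.
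\end{equation}
The first identity is classical; for the second, see \citet{Yanagimoto} and
\citet[Eq.~(6.1)]{DHS}.

The second identity can fail under ties, and it was proved only recently that
$\ts$ is always nonnegative and vanishes only under independence.
\citet{GH} did so by showing $\ts\geq2R$.  \citet{BD26} obtained a
decomposition $\ts=12\Da+24\Ra$ into tie-symmetrised components and bounded
each from below, using a sum-of-squares certificate.  Their Proposition~16
deduces that
\[
 \ts\geq\tfrac29\tau^2\quad\text{for every law},\qquad
 \ts\geq\tfrac12\tau^2\quad\text{for atomless margins}.
\]
They show that the best universal constant lies in $[2/9,1/4]$ and leave its
value undetermined.  They do not address the optimality of $1/2$.

We show that the first bound improves to $\tau^2/4$, whereas the second
improves only by a term that is smaller by a logarithmic factor.  Our argument
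for tied laws uses convexity in place of a certificate, and it identifies the
property of the square on which the positivity of $\ts$ depends.

\medskip
\noindent\emph{Normalisation.}
No correction for ties is applied.  Thus $\tau$ is Kendall's $\tau_a$, and the
maximum of $\ts$ is $2/3$.

\subsection{Cut--gap sums and higher-order sign covariances}

We use the cuts and gaps of \citet[Sec.~2]{BD26}.  On the levels
$1,\ldots,m$, the \emph{cut} at $i$, for $1\leq i<m$, has lower block
$\{1,\ldots,i\}$ and upper block $\{i+1,\ldots,m\}$.  The \emph{gap} at $i$,
for $1<i<m$, has lower block $\{1,\ldots,i-1\}$ and the same upper block.  Put
$\sigma_\alpha=1$ if $\alpha$ is a cut and $\sigma_\alpha=-1$ if it is a gap.

A \emph{table} is a nonnegative matrix $P$ with positive row and column sums.
It is a \emph{probability table} if its total mass is one.  A row cut or gap
$\alpha$ and a column cut or gap $\beta$ collapse $P$ to a $2\times2$ matrix
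of block sums, with lower blocks first.  Denote its determinant by
$d_{\alpha\beta}$.  For a function $\Phi$ with $\Phi(0)=0$, define
\begin{equation}\label{eq:T}
 \boxed{\qquad
 T_\Phi(P)=\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta\,
 \Phi(d_{\alpha\beta}),
 \qquad}
\end{equation}
and write $T_k$ when $\Phi(x)=x^k$.

The powers are rank covariances.  Let $\langle z,z'\rangle$ be the open
interval with endpoints $z$ and $z'$, and for $k\geq1$ put
\begin{gather*}
 a_k(z_1,\ldots,z_{2k})=\prod_{l=1}^k\sgn(z_{2l-1}-z_{2l})\cdot
 \1\Bigl\{\bigcap_{l=1}^k\langle z_{2l-1},z_{2l}\rangle\ne\varnothing\Bigr\},\\
 \tau^{(k)}=\E\{a_k(X_1,\ldots,X_{2k})a_k(Y_1,\ldots,Y_{2k})\}.
\end{gather*}
These are symmetric rank covariances in the sense of \citet{WDM}.  Clearly
$\tau^{(1)}=\tau$.  Also $\tau^{(2)}=\ts$, because
$a(z)=a_2(z_1,z_4,z_3,z_2)$ by \citet[Lemma~5]{BD26}.  For a probability
table,
\begin{equation}\label{eq:tauk}
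 \tau^{(k)}=2^kT_k;\qquad\text{in particular,}\quad
 \tau=2T_1,\quad \ts=4T_2.
\end{equation}
Their argument for $k=2$ applies to every $k$.  Let $\rho_\alpha(z,z')$ be
$\sgn(z-z')$ if $z,z'$ lie in opposite blocks of $\alpha$, and zero otherwise.
A nonempty intersection of intervals with integer endpoints contains one more
cut than it contains gaps, so
$a_k(z)=\sum_\alpha\sigma_\alpha\prod_l\rho_\alpha(z_{2l-1},z_{2l})$.  Since
$\E\{\rho_\alpha(X_1,X_2)\rho_\beta(Y_1,Y_2)\}=2d_{\alpha\beta}$,
independence of the $k$ pairs gives \eqref{eq:tauk}.

\subsection{Main results}

For $|t|\leq1$, let $\ts_{\min}(t)$ be the infimum of $\ts$ over laws with two
atomless margins and $\tau=t$.

\begin{theorem}[Sharp constants]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
\item For every law on $\R^2$,
\begin{equation}\label{eq:main}
 \boxed{\qquad
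 \ts\geq4\,(D_{\leq,\leq}+D_{\leq,<}+R_{<,\leq}+R_{<,<})
 \geq\frac14\tau^2.
 \qquad}
\end{equation}
\item If at least one margin is atomless, then $\ts\geq\frac38\tau^2$.
\item There are absolute constants $C_1,C_2>0$ such that, for $0<|t|\leq1$,
\begin{equation}\label{eq:log}
 \boxed{\qquad
 \frac{C_1t^2}{\log(e/|t|)}\leq\ts_{\min}(t)-\frac{t^2}2
 \leq\frac{C_2t^2}{\log(e/|t|)}.
 \qquad}
\end{equation}
\item The constants $1/4$, $3/8$ and $1/2$ in $\ts\geq c\,\tau^2$ are best
possible for arbitrary laws, for laws with at least one atomless margin, and
for laws with two atomless margins, respectively.
\end{enumerate}
\end{theorem}

The first two constants are approached by small bounded perturbations of a
product law.  A fixed perturbation of this kind does not reveal the third.
For a copula density $1+s\phi$ with $\phi$ bounded and $\Delta=s\Delta_1$,
\eqref{eq:atomless} gives $\ts=36s^2\int\Delta_1^2\,d\lambda+O(s^3)$ and
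$\tau=8s\int\Delta_1\,d\lambda+O(s^2)$.  The limiting ratio as $s\to0$ is
therefore at least $9/16$.  To approach $1/2$, the discrepancy $\Delta$ must
be nearly constant under $\lambda$ and nearly twice that constant under
$\mu$.  We show that certain lattices behave in this way.

The next theorem determines which smooth functions can replace the square.

\begin{theorem}[Jensen inequality and its converse]\label{thm:jensen}
Let $I$ be an open interval containing $0$.  Let $\Phi\in C^2(I)$ satisfy
$\Phi(0)=\Phi'(0)=0$ and not vanish identically.  Let $\mathcal P_I$ be the
class of tables, of any size and any total mass, whose determinants
$d_{\alpha\beta}$ all lie in $I$.  Then $T_1/4\in I$ on $\mathcal P_I$, and
the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
\item $T_\Phi\geq0$ on $\mathcal P_I$;
\item $T_\Phi\geq4\Phi(T_1/4)$ on $\mathcal P_I$;
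\item $\Phi''>0$ and $1/\Phi''$ is concave on $I$.
\end{enumerate}
\end{theorem}

Condition (iii) is the condition of \citet{BR} for convexity of Jensen
differences, and of \citet{LO} for tensorisation of $\Phi$-entropies.  It
holds, for example, for $(1+x)\log(1+x)-x$ on $(-1,\infty)$.  A positive
concave function on $\R$ is constant, so for $I=\R$ only the positive
multiples of $x^2$ qualify.

\begin{corollary}[Ties single out $\ts$]\label{cor:higher}
If both margins are atomless, then for every $k\geq1$,
\begin{equation}\label{eq:higher}
 \tau^{(k)}=2^k(k+1)\left\{\int\Delta^k\,d\mu+k\int\Delta^k\,d\lambda\right\}.
\end{equation}
For such laws and even $k$, therefore, $\tau^{(k)}\geq0$, with equality
exactly under independence.  For every even $k\geq4$, however, $\tau^{(k)}$ is
negative on some probability table and zero on some dependent probability
table.  The only $k$ for which $\tau^{(k)}$ is nonnegative on all laws is
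$k=2$.
\end{corollary}

\medskip
\noindent\emph{Proof strategy.}
Section~\ref{sec:finite} expresses $T_\Phi$ through a one-dimensional
functional that is concave in one argument and convex in the other, and proves
Theorem~\ref{thm:jensen}.  Section~\ref{sec:ties} passes to arbitrary laws and
obtains the constants $1/4$ and $3/8$.  Section~\ref{sec:atomless} proves
\eqref{eq:log} by Fourier analysis on the torus.  Section~\ref{sec:further}
proves Corollary~\ref{cor:higher} and bounds the range of $\Ra$.

\section{Finite tables: the Jensen inequality and its converse}
\label{sec:finite}

Let $P=(p_{ij})$ be an $m\times n$ probability table with row margin $r$ and
column margin $c$, identified with the law of $(X,Y)$.  Put
$x_{ij}=\Delta(i,j)$ for $0\leq i\leq m$ and $0\leq j\leq n$.  These numbers
vanish when $i\in\{0,m\}$ or $j\in\{0,n\}$, and the others are the cut--cut
determinants.  For a vector $q$, we write $q_{<j}$, $q_{\leq j}$ and $q_{>j}$
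for its partial sums.  Call $\Phi\in C^2(I)$ \emph{admissible} if $\Phi(0)=0$
and $\Phi$ either is linear or satisfies condition (iii) of
Theorem~\ref{thm:jensen}.

\begin{proposition}[finite boundary inequality]\label{prop:finite}
If $\Phi$ is admissible and every $x_{ij}$ lies in $I$, then
\begin{equation}\label{eq:finite}
 \boxed{\quad
 T_\Phi(P)\geq\sum_{i,j}p_{ij}\{\Phi(x_{ij})+\Phi(x_{i,j-1})\}
 +\sum_{i,j}r_ic_j\{\Phi(x_{i-1,j})+\Phi(x_{i-1,j-1})\}.
 \quad}
\end{equation}
Equality holds when $\Phi$ is linear.
\end{proposition}

The proof needs two lemmas.  For a probability vector $q\in\R^n$ and a vector
$v=(v_0,\ldots,v_n)$ with $v_0=v_n=0$, put
\[
 (G_qv)_j=q_{>j}v_{j-1}+q_{<j}v_j,\qquad1\leq j\leq n.
\]
This is a convex combination of $v_{j-1}$, $v_j$ and $0$, and it vanishes for
$j=1$ and $j=n$.  The first lemma is the cut-to-gap transform of
\citet[Lemma~6]{BD26}, with the added observation that $q$ need not be the
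column margin.

\begin{lemma}[two-row transform]\label{lem:two-row}
For $A,B\in\R_+^n$, put
\[
 v_j=A_{\leq j}B_{>j}-A_{>j}B_{\leq j},\qquad
 w_j=A_{<j}B_{>j}-A_{>j}B_{<j}.
\]
Then $w=G_qv$ for every probability vector $q$ in the span of $A$ and $B$.
\end{lemma}

\begin{proof}
We have $v_{j-1}=w_j+A_{<j}B_j-A_jB_{<j}$ and $v_j=w_j+A_jB_{>j}-A_{>j}B_j$.
Hence
\[
 A_{>j}v_{j-1}+A_{<j}v_j=(A_{<j}+A_j+A_{>j})w_j.
\]
Interchanging $A$ and $B$ changes the signs of both $v$ and $w$, so the same
identity holds with $B$ in place of $A$.  Take a linear combination of the
two.
\end{proof}

For $v$ with entries in $I$, define
\[
 \Psi(q,v)=\sum_{j=1}^n\Phi(v_j)-\sum_{j=1}^n\Phi\{(G_qv)_j\}.
\]

\begin{lemma}[concavity and convexity]\label{lem:saddle}
For admissible $\Phi$, the function $\Psi(q,v)$ is concave in $q$ and convex
in $v$.  Moreover, $\Psi(q,0)=0$ and
\begin{equation}\label{eq:one-dim}
 \Psi(q,v)\geq\sum_{j=1}^nq_j\{\Phi(v_{j-1})+\Phi(v_j)\}.
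\end{equation}
\end{lemma}

\begin{proof}
Concavity in $q$ holds because $G_qv$ is linear in $q$ and $\Phi$ is convex.
Since $q_{<j}+q_j+q_{j+1}+q_{>j+1}=1$ for $1\leq j<n$,
\begin{equation}\label{eq:regroup}
\begin{split}
 \Psi(q,v)={}&\sum_{j=1}^nq_j\{\Phi(v_{j-1})+\Phi(v_j)\}\\
 &+\sum_{j=1}^n\bigl[q_{>j}\Phi(v_{j-1})+q_{<j}\Phi(v_j)+q_j\Phi(0)
   -\Phi\{(G_qv)_j\}\bigr].
\end{split}
\end{equation}
Each square bracket is a Jensen difference
$\sum_l\theta_l\Phi(y_l)-\Phi(\bar y)$, where $\theta$ is a probability vector
and $\bar y=\sum_l\theta_ly_l$.  It is nonnegative, which gives
\eqref{eq:one-dim}.  It is also convex in $y$ \citep{BR,LO}.  This is trivial
for linear $\Phi$.  Otherwise Cauchy--Schwarz and the concavity of $1/\Phi''$
give
\[
 \Bigl(\sum_l\theta_lh_l\Bigr)^2
 \leq\sum_l\frac{\theta_l}{\Phi''(y_l)}\sum_l\theta_l\Phi''(y_l)h_l^2
 \leq\frac1{\Phi''(\bar y)}\sum_l\theta_l\Phi''(y_l)h_l^2
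\]
for every $h$, so its Hessian is positive semidefinite.  Thus both sums in
\eqref{eq:regroup} are convex in $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\nu_i$ and $\kappa_i$ be the conditional laws of $Y$ given $X\leq i$ and
given $X=i$.  Put
\[
 x_i=(x_{ij})_{j=0}^n,\qquad z_i=r_{>i}x_{i-1}+r_{<i}x_i,\qquad
 \Psi_i=\Psi(c,x_i).
\]
Thus $z_1=z_m=0$ and $\Psi_0=\Psi_m=0$.

The row cut at $i$ collapses $P$ to two rows with cut determinants $x_i$.
Their span contains both $c$ and $\nu_i$, so Lemma~\ref{lem:two-row} shows
that this cut contributes $\Psi_i=\Psi(\nu_i,x_i)$ to \eqref{eq:T}.  The same
lemma, applied to each column cut with $q=r$, shows that the row gap at $i$
has cut determinants $z_i$.  The span of its two rows contains $\nu_{i-1}$, so
its gap determinants are $G_{\nu_{i-1}}z_i$.  In particular, every
$d_{\alpha\beta}$ is a convex combination of the $x_{ij}$, and
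\begin{equation}\label{eq:rows}
 T_\Phi(P)=\sum_{i=1}^{m-1}\Psi_i-\sum_{i=2}^{m}\Psi(\nu_{i-1},z_i).
\end{equation}

For $2\leq i\leq m$, use convexity in the second argument, and then concavity
in the first together with $r_{\leq i}\nu_i=r_{<i}\nu_{i-1}+r_i\kappa_i$:
\begin{align*}
 \Psi(\nu_{i-1},z_i)
 &\leq r_{>i}\Psi_{i-1}+r_{<i}\Psi(\nu_{i-1},x_i)\\
 &\leq r_{>i}\Psi_{i-1}+r_{\leq i}\Psi_i-r_i\Psi(\kappa_i,x_i).
\end{align*}
The last expression is zero for $i=1$, because $\nu_1=\kappa_1$.  When it is
summed over $1\leq i\leq m$, the coefficient of $\Psi_i$ for $1\leq i<m$ is
$r_{>i+1}+r_{\leq i}=1-r_{i+1}$.  Hence
\[
 T_\Phi(P)\geq\sum_{i=1}^mr_i\{\Psi(\kappa_i,x_i)+\Psi(c,x_{i-1})\},
\]
and \eqref{eq:one-dim} gives \eqref{eq:finite}.  For linear $\Phi$, apply the
inequality to both $\Phi$ and $-\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jensen}]
\noindent\emph{Sufficiency.}
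Multiplying a table by $s>0$ multiplies its determinants by $s^2$, and
$\Phi(s^2\,\cdot)$ is admissible whenever $\Phi$ is.  We may therefore assume
that the total mass is one.  The weights on the right of \eqref{eq:finite} add
up to $4$.  By the linear case, $T_1/4$ is the corresponding weighted mean of
the $x_{ij}$, and so lies in $I$.  Under (iii), Jensen's inequality applied to
\eqref{eq:finite} gives (ii).  It also gives (i), since $\Phi\geq0$.

\medskip
\noindent\emph{Alternating tables.}
Assume (i) or (ii), and fix $y_{00},y_{01},y_{10},y_{11}\in I$.  For an integer
$K\geq1$ and small $\varepsilon>0$, take $m=n=2K+2$ and
\[
 r=c=(\tfrac12-K\varepsilon,\varepsilon,\ldots,\varepsilon,
 \tfrac12-K\varepsilon).
\]
Put $x_{ij}=t\,y_{i\bmod2,\,j\bmod2}$ for $1\leq i,j\leq2K+1$, with zero
boundary values.  For small $t>0$,
\[
 p_{ij}=r_ic_j+x_{ij}-x_{i-1,j}-x_{i,j-1}+x_{i-1,j-1}
\]
defines a strictly positive probability table $P$ with these margins and
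cut--cut determinants.  For the table $t^{-1/2}P$, all determinants and the
number $T_1/4$ lie in the convex hull of $0$ and the four $y$'s.  Either
hypothesis therefore bounds $T_\Phi(t^{-1/2}P)$ below by a constant that does
not depend on $K$, $\varepsilon$ or $t$.

Let $t\to0$, so that $\nu_i\to c$, and then let $\varepsilon\to0$.  At every
gap, both weights of the transform tend to $1/2$.  Each cut--gap or gap--cut
determinant thus tends to the mean of the two adjacent cut--cut determinants,
and each gap--gap determinant tends to the mean of all four.  Counting the
parity classes shows that the limit of $T_\Phi(t^{-1/2}P)$ is
$4K^2\Theta+O(K)$, where
\[
 \Theta=\frac{\mathcal J(y_{00},y_{01})+\mathcal J(y_{10},y_{11})}2
 -\mathcal J\Bigl(\frac{y_{00}+y_{10}}2,\frac{y_{01}+y_{11}}2\Bigr)
\]
and $\mathcal J(x,y)=\frac12\Phi(x)+\frac12\Phi(y)-\Phi(\frac{x+y}2)$.
Letting $K\to\infty$ gives $\Theta\geq0$.  Since the $y$'s were arbitrary and
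$\mathcal J$ is continuous, $\mathcal J$ is convex on $I^2$.

\medskip
\noindent\emph{The differential condition.}
Convexity of $\mathcal J$ means that, for $x,y\in I$ and $h,k\in\R$,
\[
 \frac{\Phi''(x)h^2+\Phi''(y)k^2}2
 \geq\Phi''\Bigl(\frac{x+y}2\Bigr)\Bigl(\frac{h+k}2\Bigr)^2.
\]
Taking $x=y$ and $k=-h$ gives $\Phi''\geq0$.  If $\Phi''(x)=0$, taking $k=0$
gives $\Phi''\{(x+y)/2\}=0$ for all $y\in I$.  The zero set of $\Phi''$ is
therefore open and closed in $I$.  It is not all of $I$, by the assumptions on
$\Phi$, so $\Phi''>0$.  Finally, the choice $h=1/\Phi''(x)$, $k=1/\Phi''(y)$
shows that the continuous function $1/\Phi''$ is midpoint concave.  This
proves (iii).
\end{proof}

\section{Passage to arbitrary laws and sharpness under ties}\label{sec:ties}

We use the weak-order quantisation of \citet[Lemma~14 and its proof]{BD26}.
Apply to $X$, to $Y$, or to both a sequence of nondecreasing maps with finite
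ranges that eventually separates any two distinct points.  The order relations
in a finite sample, including its ties, are then eventually unchanged.  By
bounded convergence, the expectation of every bounded kernel that depends only
on these relations converges.  The functionals $\tau^{(k)}$,
$D_{\epsilon,\eta}$, $R_{\epsilon,\eta}$ and $\Ra$ are all of this form.

\subsection{Arbitrary margins}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and sharpness of $1/4$]
For a probability table, \eqref{eq:tauk} and \eqref{eq:finite} with
$\Phi(x)=x^2$ give the first inequality in \eqref{eq:main}.  The linear case
reads
\begin{equation}\label{eq:linear}
 \frac\tau2=\int(\Delta_{\leq,\leq}+\Delta_{\leq,<})\,d\mu
 +\int(\Delta_{<,\leq}+\Delta_{<,<})\,d\lambda,
\end{equation}
and Cauchy--Schwarz gives the second.  Quantisation extends both inequalities,
and \eqref{eq:linear}, to every law.

Sharpness comes from the three-point family of \citet{BD26}.  Take both margins
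equal to $(\varepsilon,1-2\varepsilon,\varepsilon)$ and all four cut--cut
determinants equal to $t\in(0,\varepsilon^2]$.  The four mixed determinants
are $2\varepsilon t$, and the gap--gap determinant is $4\varepsilon^2t$.  Thus
$\tau=8t(1-\varepsilon)^2$ and $\ts=16t^2(1-2\varepsilon^2)^2$, and
$\ts/\tau^2\to1/4$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}[The zero set and Hoeffding's functional]
Applied to $(-X,Y)$, inequality \eqref{eq:main} shows that $\ts=0$ forces
$R=0$, which is equivalent to independence \citep[Thm.~2]{WDM}.  This recovers
the characterisation of \citet{GH} and \citet{BD26}, though not the
nonnegativity of $\Da$.  Inequality \eqref{eq:main} also gives $\ts\geq4D$,
where \citet[Thm.~2]{BD26} has the coefficient $4/3$.  The constant $4$ is
sharp, because the table $\operatorname{diag}(1-t,t)$ has $\ts/D=4/(1-t)$.
\end{remark}

\subsection{One atomless margin}

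\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and sharpness of $3/8$]
By symmetry, the probability integral transform and quantisation, we may assume
that $Y$ is uniform on $(0,1)$ and that $X$ has positive masses
$r_1,\ldots,r_m$ at $1,\ldots,m$.  The functions $x_i(y)=\Delta(i,y)$ and
$z_i=r_{>i}x_{i-1}+r_{<i}x_i$ are Lipschitz and vanish at $0$ and $1$.
Integrals without a stated measure are with respect to $dy$ on $(0,1)$.

\medskip
\noindent\emph{An exact formula.}
For $\Phi(x)=x^2$, the $j$th square bracket in \eqref{eq:regroup} equals
\[
 q_{<j}q_{>j}(v_j-v_{j-1})^2+q_j(q_{>j}v_{j-1}^2+q_{<j}v_j^2).
\]
If a Lipschitz function $v$ and a law $q$ with bounded density are discretised
on $n$ equal cells, then $\Psi$ therefore tends to $3\int v^2\,dq$.  Applying
\eqref{eq:rows} to $(X,\lceil nY\rceil)$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:semi}
 \frac\ts4=3\sum_{i=1}^{m-1}\int x_i^2-3\sum_{i=2}^m\int z_i^2\,d\nu_{i-1}.
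\end{equation}

Fix a row $i$, and abbreviate $(\ell,p,u)=(r_{<i},r_i,r_{>i})$, $f=x_{i-1}$,
$g=x_i$ and $z=uf+\ell g$.  Given $Y=y$, the conditional probabilities of
$X<i$, $X=i$ and $X>i$ are
\[
 \ell_y=\ell+f',\qquad p_y=p+g'-f',\qquad u_y=u-g'.
\]
Define
\[
 S_i=\int\bigl\{(2p+p_y)(f^2+g^2+z^2)+(2u+u_y)(f-z)^2
 +(2\ell+\ell_y)(g-z)^2\bigr\}.
\]
Expanding, and using $\int f^2f'=\int g^2g'=0$, gives
\[
 S_i=3(1-\ell)\int f^2+3(1-u)\int g^2-3\int z^2-2\int z(f'g-g'f).
\]
For $i=1$ we have $z=0$.  For $i\geq2$ we have $\ell(f'g-g'f)=f'z-z'f$, and
integration by parts gives $2\int z(f'z-z'f)=3\int z^2f'$.  The last two terms
then add up to $-3\int z^2\ell_y/\ell=-3\int z^2\,d\nu_{i-1}$.  Comparison
with \eqref{eq:semi} yields the first identity in
\begin{equation}\label{eq:semi-local}
 \frac\ts4=\sum_iS_i,\qquad \frac\tau2=\sum_i\int(p+p_y)(f+g).
\end{equation}
For the second, \eqref{eq:linear} reads $\tau/2=2\sum_i\int(p_yg+pf)$, and
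$\int(p_y-p)(g-f)=0$.

\medskip
\noindent\emph{A bound for one row.}
Put $s=\ell+u=1-p$.  Since $z^2\leq s(uf^2+\ell g^2)$,
\begin{align*}
 &p(f^2+g^2+z^2)+u(f-z)^2+\ell(g-z)^2
 =p(f^2+g^2)+uf^2+\ell g^2-z^2\\
 &\qquad\geq p\{(1+u)f^2+(1+\ell)g^2\}
 \geq p\,\frac{1+s}{2+s}(f+g)^2
 \geq p\Bigl(\frac12+\frac s6\Bigr)(f+g)^2.
\end{align*}
The second inequality uses Cauchy--Schwarz and
$(1+u)^{-1}+(1+\ell)^{-1}\leq1+(1+s)^{-1}$.  Next,
$s(f+g)=2z-(u-\ell)(f-g)$ gives $s^2(f+g)^2\leq6\{z^2+(f-g)^2/2\}$, and hence
\[
 f^2+g^2+z^2\geq\Bigl(\frac12+\frac{s^2}6\Bigr)(f+g)^2.
\]
Dropping the terms of $S_i$ that carry $u_y$ and $\ell_y$, we obtain
\[
 S_i\geq\int W(p_y)(f+g)^2,\qquad
 W(k)=p\Bigl(1+\frac s3\Bigr)+k\Bigl(\frac12+\frac{s^2}6\Bigr).
\]
Here $W(0)\geq p$ and $W(1)\geq3/2-5s/6$.  The function
$k\mapsto(p+k)^2/W(k)$ is convex, $0\leq p_y\leq1$, and $\int p_y=p$.
Therefore
\[
 \int\frac{(p+p_y)^2}{W(p_y)}
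 \leq\frac{sp^2}{W(0)}+\frac{p(1+p)^2}{W(1)}
 \leq p\Bigl\{s+\frac{(2-s)^2}{3/2-5s/6}\Bigr\}\leq\frac83p.
\]
The last step holds because the expression in braces is convex in $s$ and
equals $8/3$ at $s=0$ and $5/2$ at $s=1$.  Cauchy--Schwarz in
\eqref{eq:semi-local} now gives $(\tau/2)^2\leq\frac83\cdot\ts/4$, which is
the assertion.

\medskip
\noindent\emph{Sharpness.}
Let $f$ vanish at $0$ and $1$, with Lipschitz constant at most
$\varepsilon<1/2$.  Given $Y=y$, let $X$ take the values $1,2,3$ with
probabilities $\varepsilon+f'(y)$, $1-2\varepsilon$ and $\varepsilon-f'(y)$.
Then $x_1=x_2=f$ and $z_2=2\varepsilon f$, so \eqref{eq:semi} and
\eqref{eq:semi-local} give
\[
 \ts=24(1-2\varepsilon^2)\int f^2,\qquad \tau=8(1-\varepsilon)\int f.
\]
For $f(y)=\varepsilon\min(y,1-y,\varepsilon)$, the ratio $\ts/\tau^2$ tends to
$3/8$ as $\varepsilon\to0$.
\end{proof}

\section{Atomless margins: the logarithmic term and lattice examples}
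\label{sec:atomless}

In this section $\mu$ is the law of a pair $(U,V)$ with uniform margins, so
$\lambda$ is Lebesgue measure on the unit square.  The probability integral
transform shows that this loses no generality.  All implied constants are
absolute.  By \eqref{eq:atomless}, for every real $b$,
\begin{equation}\label{eq:square}
 12\int(\Delta-2b)^2\,d\mu+24\int(\Delta-b)^2\,d\lambda
 =\ts-\frac{\tau^2}2+\frac{(\tau-12b)^2}2.
\end{equation}
This is a form of the remainder identity in \citet[Prop.~16]{BD26}.

Regard the square as a torus.  Put $\mathbf e(x)=\exp(2\pi\mathrm ix)$,
$\psi(x)=x-\lfloor x\rfloor-\frac12$ and
\[
 H(u,v)=\E\{\psi(U-u)\psi(V-v)\}.
\]
The function $H$ is $1$-Lipschitz in each variable and has mean zero in each
variable.  Since $\1(U<u)-u=\psi(U-u)-\psi(U)$,
\begin{equation}\label{eq:H}
 \Delta(u,v)=H(u,v)-H(u,0)-H(0,v)+H(0,0).
\end{equation}
The four terms are orthogonal in $L^2(\lambda)$.  Writing $\|\cdot\|_2$ for the
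norm of that space, we obtain, for every $b$,
\begin{equation}\label{eq:means}
 \int\Delta\,d\lambda=H(0,0),\qquad
 \int\Delta\,d\mu=H(0,0)+\int H\,d\mu,\qquad
 \|H\|_2\leq\|\Delta-b\|_2.
\end{equation}

\subsection{The lower bound}

The two means of $\Delta$ cannot differ unless $\Delta$ fluctuates.  The next
lemma quantifies this, in the spirit of the discrepancy bound of
\citet{Roth}.

\begin{lemma}[separation of the two means]\label{lem:gap}
For every law $\mu$ with uniform margins and every integer $n\geq1$,
\[
 \left|\int H\,d\mu\right|\leq\frac32\,n2^{-n}+48\pi^4\,2^n\|H\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of $(U_1-U_2,V_1-V_2)$ on the torus, so that
$\int H\,d\mu=\int\psi(x)\psi(y)\,d\gamma$.  Its Fourier coefficients are
$w_{hk}=|\E\,\mathbf e(hU+kV)|^2$.  They vanish when exactly one of $h,k$ is
zero, because the margins are uniform.  The $h$th coefficient of $\psi$ has
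modulus $1/(2\pi|h|)$ for $h\ne0$, so Parseval's identity gives
\begin{equation}\label{eq:parseval}
 16\pi^4\|H\|_2^2=\sum_{hk\ne0}\frac{w_{hk}}{h^2k^2}.
\end{equation}

By \citet[Thm.~18]{Vaaler}, for each $j\geq0$ there is a real trigonometric
polynomial $Q_j$, with frequencies $0<|h|<2^j$ and coefficients of modulus at
most $1/(2\pi|h|)$, such that for non-integer $x$,
\[
 |\psi(x)-Q_j(x)|\leq E_j(x)
 :=2^{-j-1}\sum_{|h|<2^j}(1-2^{-j}|h|)\,\mathbf e(hx).
\]
In particular, $Q_0=0$ and $E_0=1/2$.  Put $A_j=Q_j-Q_{j-1}$ and
$B_j=E_j+E_{j-1}$, so that $|A_j|\leq B_j$.  Telescoping gives
\[
 \psi(x)\psi(y)-\sum_{j=1}^nA_j(x)Q_{n-j}(y)
 =\sum_{j=1}^nA_j(x)(\psi-Q_{n-j})(y)+(\psi-Q_n)(x)\psi(y).
\]
The right side has modulus at most $2\sum_{j=1}^nB_j(x)E_{n-j}(y)$,
$\gamma$-almost everywhere.  The constant term of this polynomial is
$\frac32n2^{-n}$.

For $hk\ne0$, the $(h,k)$ coefficients of $A_j(x)Q_{n-j}(y)$ and of
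$B_j(x)E_{n-j}(y)$ have modulus at most $1/|hk|$.  They vanish unless
$|h|<2^j<2^n/|k|$.  If $L\geq1$ values of $j$ satisfy this condition, then
$L\leq2^{L-1}<2^n/|hk|$.  Integration against $\gamma$ therefore gives
\[
 \left|\int H\,d\mu\right|
 \leq\frac32\,n2^{-n}+3\cdot2^n\sum_{hk\ne0}\frac{w_{hk}}{h^2k^2},
\]
and \eqref{eq:parseval} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:log}]
Suppose $\tau\ne0$, and put $b=\tau/12$ and $\mathcal E=\ts-\tau^2/2$.  By
\eqref{eq:square} and \eqref{eq:means},
\[
 24\|H\|_2^2\leq\mathcal E,\qquad
 \left|\int H\,d\mu-b\right|
 \leq(12^{-1/2}+24^{-1/2})\sqrt{\mathcal E}\leq\tfrac12\sqrt{\mathcal E}.
\]
If $\mathcal E\geq b^2$, there is nothing to prove.  Otherwise
Lemma~\ref{lem:gap} gives
\[
 \frac{|b|}2\leq\frac32\,n2^{-n}+2\pi^42^n\mathcal E\qquad(n\geq1).
\]
Take the least $n$ with $6n2^{-n}\leq|b|$.  Then
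$\mathcal E\geq|b|2^{-n}/(8\pi^4)$, while minimality gives
$2^n=O\{|b|^{-1}\log(e/|b|)\}$.
\end{proof}

\subsection{Lattices with a growing Dedekind sum}

Define $N_0=0$, $N_1=1$ and $N_{n+1}=4N_n-N_{n-1}$, so that the sequence runs
$0,1,4,15,56,\ldots$.  By induction, for $n\geq1$,
\begin{equation}\label{eq:pell}
 N_n^2-4N_nN_{n-1}+N_{n-1}^2=1,\qquad 3^{n-1}\leq N_n\leq4^{n-1}.
\end{equation}
Fix $n\geq2$ and put $N=N_n$, $M=N_{n-1}$.  Let $J$ be uniform on
$\{0,\ldots,N-1\}$ and let $S,S'$ be uniform on $(-\frac12,\frac12)$, all three
independent.  Define
\begin{equation}\label{eq:lattice}
 (U,V)=\left(\frac{J+S}N,\frac{MJ+S'}N\right)\pmod1.
\end{equation}
By \eqref{eq:pell}, $M^2\equiv1\pmod N$.  Hence both margins are uniform and
$(U,V)$ is exchangeable.  The law is absolutely continuous.

\begin{proposition}[lattice asymptotics]\label{prop:lattice}
For the law \eqref{eq:lattice},
\[
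 \boxed{\qquad
 \tau=\frac{n+O(1)}N,\qquad \ts-\frac{\tau^2}2=O\Bigl(\frac n{N^2}\Bigr).
 \qquad}
\]
\end{proposition}

The mean-square estimate below follows the method of \citet{Davenport}.  It is
known in discrepancy theory that the counting error of a lattice can have a
mean of order $\log N$ and fluctuations of order $\sqrt{\log N}$; see
\citet{Bilyk} and \citet{Beck}.  What we need in addition is that the mean
doubles when the error is evaluated at the points of the lattice.

\begin{proof}
\noindent\emph{The mean.}
Let $(\!(x)\!)$ equal $\psi(x)$ for non-integer $x$ and zero otherwise.  The
Dedekind sum is
$\mathfrak s(h,k)=\sum_{j=0}^{k-1}(\!(j/k)\!)(\!(hj/k)\!)$.  Since
$\E\psi\{(j+S)/N\}=(\!(j/N)\!)$ for every integer $j$,
\[
 b:=H(0,0)=\mathfrak s(M,N)/N.
\]
For coprime positive $h,k$, the reciprocity law \citep[Ch.~2]{RG} states that
\[
 \mathfrak s(h,k)+\mathfrak s(k,h)=\frac{h^2+k^2+1}{12hk}-\frac14.
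\]
Now $N_{j+1}\equiv-N_{j-1}\pmod{N_j}$, and $\mathfrak s$ is odd in its first
argument.  With \eqref{eq:pell}, this gives
\[
 \mathfrak s(N_j,N_{j+1})-\mathfrak s(N_{j-1},N_j)
 =\frac1{12}+\frac1{6N_jN_{j+1}}\qquad(j\geq1).
\]
Hence $12b=\{n+O(1)\}/N$.

The law $\mu$, and with it $H$, is invariant under translation by
$(1/N,M/N)$.  Thus $H=b$ at every lattice point $(j/N,Mj/N)$, and the
Lipschitz property gives
\begin{equation}\label{eq:doubling}
 |H-b|\leq1/N\qquad\mu\text{-almost everywhere}.
\end{equation}
By \eqref{eq:atomless} and \eqref{eq:means}, $\tau=12b+O(1/N)$.  This proves
the first assertion.

\medskip
\noindent\emph{A Diophantine bound.}
Let $\|x\|$ be the distance from $x$ to the nearest integer.  We claim that
\begin{equation}\label{eq:dioph}
 \|hM/N\|\geq\frac3{16h}\qquad(1\leq h\leq N/2).
\end{equation}
The polynomial $\chi(x)=x^2-4x+1$ has no rational root, and $\chi(M/N)=N^{-2}$.
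Let $j$ be an integer nearest to $hM/N$.  Then $j/h\in[0,1]$ and
$|\chi(j/h)|\geq h^{-2}$.  Since $|\chi'|\leq4$ on $[0,1]$, we obtain
$4|j/h-M/N|\geq h^{-2}-N^{-2}\geq\frac34h^{-2}$, proving the claim.

\medskip
\noindent\emph{The fluctuation.}
Fix $v$ and put $\zeta_h=\E\{\mathbf e(hU)\psi(V-v)\}$.  Parseval's identity
and Bessel's inequality give
\[
 \int_0^1H(u,v)^2\,du=\sum_{h\ne0}\frac{|\zeta_h|^2}{4\pi^2h^2},\qquad
 \sum_h|\zeta_h|^2\leq\frac1{12}.
\]
The terms with $|h|>N/2$ therefore contribute $O(N^{-2})$.

For the other terms, put $\phi_j=\E\psi\{(j+S')/N-v\}$.  This sequence has
period $N$ and total variation at most $2$ over a period.  Substitute
$J\equiv Mj\pmod N$ and sum by parts to obtain
\[
 |\zeta_h|\leq\frac1N\left|\sum_{j=0}^{N-1}\mathbf e(hMj/N)\phi_j\right|
 \leq\frac2{N|1-\mathbf e(hM/N)|}\leq\frac1{2N\|hM/N\|}.
\]
Consider a block $2^l\leq h<2^{l+1}$ with $h\leq N/2$.  By \eqref{eq:dioph},
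the points $hM/N$ on the circle are at distance at least $3\cdot2^{-l-5}$ from
zero and from each other.  The sum of $h^{-2}\|hM/N\|^{-2}$ over the block is
therefore $O(1)$.  There are $O(n)$ blocks and $|\zeta_{-h}|=|\zeta_h|$, so
\[
 \sup_v\int_0^1H(u,v)^2\,du=O(n/N^2).
\]
Since $H$ is symmetric, this bounds the mean squares of $H(u,v)$, $H(u,0)$ and
$H(0,v)$ under $\lambda$.  The last two have the same mean squares under
$\mu$.  By \eqref{eq:H} and \eqref{eq:doubling}, the left side of
\eqref{eq:square} is $O(n/N^2)$, and the second assertion follows.
\end{proof}

\subsection{Completion}

\begin{proof}[Proof of the upper bound in \eqref{eq:log} and sharpness of $1/2$]
Reflecting one coordinate changes the sign of $\tau$ and preserves $\ts$, so
let $t>0$.  Two operations take us from the lattices to a prescribed value of
$\tau$.

First, replace $\mu$ by $\theta\mu+(1-\theta)\lambda$, where
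$0\leq\theta\leq1$.  Kendall's tau varies continuously from $0$ to $\tau$,
while the sign covariance becomes
$12\theta^3D+\theta^2(36-12\theta)R\leq\ts$.  Hence $\ts_{\min}$ is
nondecreasing on $[0,1]$.

Second, replace $U$ by $(U+K)/k$, where $K$ is uniform on $\{0,\ldots,k-1\}$
and independent of $(U,V)$.  The new discrepancy at $((j+u)/k,v)$ is
$\Delta(u,v)/k$.  Thus $(\tau,\ts)$ becomes $(\tau/k,\ts/k^2)$.

For small $t$, take $n=\lfloor\frac12\log_4(1/t)\rfloor$, and let $\tau_n$ be
Kendall's tau of the law \eqref{eq:lattice}.  Then
$\tau_n\geq1/N_n\geq\sqrt t$.  For $k=\lfloor\tau_n/t\rfloor$ we have
$k\geq t^{-1/2}-1$ and $t\leq\tau_n/k\leq t(1+1/k)$.
Proposition~\ref{prop:lattice} now gives
\[
 \ts_{\min}(t)\leq\ts_{\min}(\tau_n/k)
 \leq\Bigl\{\frac12+O\Bigl(\frac1n\Bigr)\Bigr\}\Bigl(1+\frac1k\Bigr)^2t^2
 =\frac{t^2}2+O\Bigl\{\frac{t^2}{\log(e/t)}\Bigr\}.
\]
For $t$ bounded away from zero, the bound follows from $\ts_{\min}\leq2/3$.
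This proves \eqref{eq:log}.  Letting $t\to0$ shows that $1/2$ is best
possible, which completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Further consequences and comparison}\label{sec:further}

\subsection{Higher-order sign covariances}

\begin{proof}[Proof of Corollary~\ref{cor:higher}]
\noindent\emph{The atomless identity.}
Assume that the margins are uniform, with copula $C$.  Both sides of
\eqref{eq:higher} are continuous under uniform convergence of copulas; for the
left side, the kernel is bounded and continuous outside the null set of ties.
The Bernstein polynomials of $C$ are copulas and converge uniformly to $C$, so
we may assume that $C$ is a polynomial.

For $u\leq u'$ and $v\leq v'$, the blocks $[0,u]$, $(u',1]$ and $[0,v]$,
$(v',1]$ have determinant
\[
 d=C(u,v)\{1-u'-v'+C(u',v')\}-\{u-C(u,v')\}\{v-C(u',v)\}.
\]
Discretise on the uniform $n\times n$ grid.  In \eqref{eq:T}, group the cut
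and gap at $i$ with the cut and gap at $j$, for $1\leq i,j\leq n$; terms with
an empty block are zero.  The four terms form the mixed difference of $d^k$ in
$(u,v)$ over the cell $(i,j)$, with $(u',v')=(i/n,j/n)$ held fixed.  Letting
$n\to\infty$ in \eqref{eq:tauk} therefore gives
$2^{-k}\tau^{(k)}=\int(d^k)_{uv}\,d\lambda$, where the derivative is evaluated
at $u'=u$, $v'=v$.  There, with $\bar u=1-u$ and $\bar v=1-v$,
\begin{gather*}
 d=\Delta,\qquad d_u=\Delta+\bar u\Delta_u,\qquad d_v=\Delta+\bar v\Delta_v,\\
 d_{uv}=\Delta+\bar u\Delta_u+\bar v\Delta_v+\bar u\bar v\Delta_{uv}
 +\Delta\Delta_{uv}-\Delta_u\Delta_v.
\end{gather*}
For $W=\Delta^k$, it follows that
\[
 (d^k)_{uv}=k^2W+k\bar uW_u+k\bar vW_v+\bar u\bar vW_{uv}
 +kW\Delta_{uv}-W_u\Delta_v.
\]
Since $W$ vanishes on the boundary of the square, integration by parts shows
that the integral equals
$(k+1)^2\int W\,d\lambda+(k+1)\int W\Delta_{uv}\,d\lambda$.  As
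$\Delta_{uv}\,d\lambda=d\mu-d\lambda$, this is \eqref{eq:higher}.  For even
$k$, the right side of \eqref{eq:higher} vanishes only if the continuous
function $\Delta$ is identically zero.

\medskip
\noindent\emph{Failure under ties.}
Let $k\geq4$ be even.  The function $x^k$ violates condition (iii) of
Theorem~\ref{thm:jensen}.  By the proof of that theorem and homogeneity,
$\tau^{(k)}<0$ on some strictly positive $m\times m$ probability table with
$m\geq4$.  On the other hand, $\tau^{(k)}>0$ on the uniform diagonal table,
and hence on strictly positive tables near it.  Among strictly positive
probability tables, the independent ones form a closed submanifold of
codimension $(m-1)^2\geq2$, on which $\tau^{(k)}=0$.  Its complement is
connected, so $\tau^{(k)}$ also vanishes on some dependent table.  Finally,
for odd $k$, reflecting one coordinate changes the sign of $\tau^{(k)}$.
\end{proof}

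\subsection{The range of \texorpdfstring{$\Ra$}{R-tilde} under ties}

The tie-symmetrised Blum--Kiefer--Rosenblatt functional of \citet{BD26} is
\[
 \Ra(X,Y)=\tfrac19\E\{a(X_1,X_2,X_3,X_4)a(Y_1,Y_2,Y_5,Y_6)\}.
\]
Its maximum for atomless margins is $1/90$.  They ask for its supremum over
all laws and prove that $1<90\sup\Ra\leq5/2$.  An exact formula for the
contribution of each atom reduces the upper bound almost to the lower one.

\begin{proposition}[Range of $\Ra$]\label{prop:range}
Let $Z$ have finite support.  For each atom, let $p$ be its mass, and let
$\ell$ and $u$ be the masses strictly below and above it.  Then
\begin{equation}\label{eq:atoms}
 9\Ra(Z,Z)=\frac1{10}+\sum_{\textup{atoms}}p^2
 \Bigl\{(\ell u-p)^2-\frac32p^2+\frac25p^3\Bigr\}.
\end{equation}
The supremum of $\Ra$ over all laws on $\R^2$ satisfies
\[
 1.0058<90\sup\Ra\leq1+\frac{16}{2541}<1.0063.
\]
\end{proposition}

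\begin{proof}
For a cut or gap $\alpha$, let $L_\alpha$ and $U_\alpha$ be the masses of its
lower and upper blocks.  Let $\pi_\alpha$ equal $-U_\alpha$ on the lower
block, $L_\alpha$ on the upper block, and zero elsewhere.  By
\citet[proof of Cor.~7]{BD26},
\[
 9\Ra(Z,Z)=\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta C_{\alpha\beta}^2,
 \qquad C_{\alpha\beta}=\E\{\pi_\alpha(Z)\pi_\beta(Z)\}.
\]
Order the cuts and gaps from left to right, so that they alternate.  Then
$C_{\alpha\alpha}=L_\alpha U_\alpha(L_\alpha+U_\alpha)$ and, for
$\alpha<\beta$,
\[
 C_{\alpha\beta}=L_\alpha U_\beta\{U_\alpha+L_\beta-(U_\alpha+L_\beta-1)\}
 =L_\alpha U_\beta.
\]
A gap has the same lower block as the cut before it.  Hence
$\sum_{\alpha<\beta}\sigma_\alpha L_\alpha^2$ is zero when $\beta$ is a cut
and $L_\beta^2$ when $\beta$ is a gap.  It follows that
\[
 9\Ra(Z,Z)=\sum_{\text{atoms}}u^2\{(\ell+p)^2+\ell^2(1-p)^2-2\ell^2\}.
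\]
Subtract $\int_\ell^{\ell+p}2x(1-x)^3\,dx$ from each summand.  These integrals
add up to $1/10$, and expansion with $\ell+p+u=1$ leaves the summand in
\eqref{eq:atoms}.

Let $B$ be the expression in braces in \eqref{eq:atoms}.  Let
$w=\ell u+p/2-p^2/3$ be the mean of $x(1-x)$ over $[\ell,\ell+p]$, so that
$\ell u\leq w\leq1/4$.  If $B>0$, then $\ell u>2p$, and so $\theta=p/w<1/2$.
Moreover,
\[
 B=w^2-3pw+p^2\Bigl(\frac34+\frac{2w}3\Bigr)-p^3\Bigl(\frac35-\frac p9\Bigr)
 \leq w^2-3pw+\frac{11}{12}p^2.
\]
On $[0,1/2]$, the function $\theta-3\theta^2+\frac{11}{12}\theta^3$ has its
maximum $32/363$ at $\theta=2/11$.  Thus $pB\leq\frac{32}{363}w^3$ for every
atom, and Jensen's inequality gives
\[
 9\Ra(Z,Z)-\frac1{10}\leq\frac{32}{363}\sum_{\text{atoms}}pw^3
 \leq\frac{32}{363}\int_0^1x^3(1-x)^3\,dx=\frac{32}{363\cdot140}.
\]
Quantisation extends this to every $Z$.  The inequality
$\Ra(X,Y)^2\leq\Ra(X,X)\Ra(Y,Y)$ of \citet[Prop.~17]{BD26} then gives the
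upper bound.  The lower bound comes from their discrete uniform example: on
$27$ points, $90\Ra(Z,Z)=1+253939/43046721>1.0058$.
\end{proof}

\subsection{Outlook}

Two exact values remain open.  Proposition~\ref{prop:range} reduces the
supremum of $\Ra$ to an optimal partition of $[0,1]$ and determines
$90\sup\Ra$ to three decimal places, but it does not give the supremum itself.
We also do not know whether $t^{-2}\log(1/t)\{\ts_{\min}(t)-t^2/2\}$ converges
as $t\downarrow0$, or whether lattices attain its lower limit.

\end{document}
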